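# Matrices That Are Sufficient Together With Their Negatives

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A matrix and its negative are both nonnegative definite exactly when the matrix is skew-symmetric. We solve the corresponding problem for the sufficient matrices of linear complementarity theory. A real matrix and its negative are both sufficient if and only if the matrix is assembled, by direct sums and rank-one joins, from pieces of two kinds. These are skew-symmetric matrices with positively scaled rows, and matrices $\begin{bmatrix}0&B\\-C^T&0\end{bmatrix}$ in which corresponding minors of $B$ and $C$ have the same sign. For this class we obtain exact formulas for the handicap and the optimized handicap. We deduce that, for every fixed $0<\varepsilon<1$, it is NP-hard to tell whether a rational sufficient matrix of encoding length $L$ has handicap at most $2^{-L^{1-\varepsilon}}$, or has handicap at least $2^{L^{1-\varepsilon}}$ under every positive row scaling. This answers a question of Ma, Végh, and Vladu.

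## 1. INTRODUCTION

Write $x*y$ for the componentwise product of two vectors. A real square matrix $A$ is *column sufficient* if $x*(Ax)\leqslant0$ implies $x*(Ax)=0$, and *sufficient* if $A$ and $A^T$ both have this property. The class was introduced in [6] for the study of the linear complementarity problem (LCP). It consists of the matrices with finite *handicap* [18], the parameter that governs the running time of interior point methods [12].

The familiar sufficient matrices are the **P**-matrices and the nonnegative definite matrices, which include the skew-symmetric matrices of linear programming. In his study of criteria for sufficiency, Väliaho [17, Theorem 4.6] found a further family:

$$A=\begin{bmatrix}0&B\\-C^T&0\end{bmatrix}\tag{1.1}$$

is sufficient exactly when corresponding minors of $B$ and $C$ have the same sign. In other words, $[I\ \,B]$ and $[I\ \,C]$ must realize the same oriented matroid. We call such an $A$, and any principal permutation of it, a *twin matrix*.

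Twin matrices, like skew-symmetric ones, remain sufficient when multiplied by $-1$. We call $A$ *skew sufficient* if both $A$ and $-A$ are sufficient. Our main result is that these two families generate all skew sufficient matrices. The proof combines principal pivoting with a theorem of Loewy [13] on matrices with equal principal minors, which does the main work in the indecomposable case. The decomposition we use goes back to Cunningham [7]. It has been applied to skew-symmetric matrices in [2] and to principal minors in [3]; see also [1].

The tests for sufficiency in [5, 17] take exponential time, as does the computation of the handicap in [19]. Recognition is coNP-complete for column sufficient matrices [16] and for sufficient matrices [14]. The handicap can be exponentially large [9], but it is at most $2^{O(L)}$ for a sufficient matrix of encoding length $L$ [10]. Ma, Végh, and Vladu [14] showed that approximating it within a small constant factor is NP-hard, and asked whether even its logarithm is hard to approximate. E.-Nagy and Végh [10] expected the *optimized handicap*, the best value under row scaling, to be hard to compute as well. Twin matrices settle both points.

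Section 2 collects notation and quoted results. Section 3 gives equivalent forms of skew sufficiency and introduces the join. Section 4 contains the structure theorem. In Section 5 we show that the handicap of a skew sufficient matrix is attained on a $2\times2$ principal submatrix of a principal transform, and that its optimized handicap is given by a cycle mean. We then prove that the logarithm of either handicap is NP-hard to approximate within a factor $L^{1-\varepsilon}$. Section 6 reduces the test for skew sufficiency, in $O(n^4)$ operations, to Väliaho's comparison of minors. It also shows that LCPs with twin matrices include deterministic discounted games.

## 2. PRELIMINARIES

Let $N=\{1,\dots,n\}$. We write $A_{RS}$ for the submatrix with rows in $R$ and columns in $S$, $\bar R$ for the complement of $R$, and $R+i$, $R-i$ for $R\cup\{i\}$, $R\setminus\{i\}$. The unit vectors are denoted by $e_i$.

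Two numbers have the *same sign* (*opposite signs*) if both vanish or their product is positive (negative). A matrix is *sign skew* if $a_{ij}$ and $a_{ji}$ have opposite signs for all $i,j$; its diagonal is then zero. It is *scaled skew-symmetric* if $DA$ is skew-symmetric for some positive diagonal matrix $D$.

The *graph* of $A$ has an edge between $i\ne j$ whenever $a_{ij}\ne0$ or $a_{ji}\ne0$. We call $A$ *connected* if its graph is connected. A *split* is a partition $(R,S)$ of $N$ such that

$$|R|,|S|\geqslant2,\qquad \operatorname{rank}A_{RS}\leqslant1,\qquad \operatorname{rank}A_{SR}\leqslant1.$$

A connected matrix with no split is *prime*.

If $A_{RR}$ is nonsingular, we may exchange $x_i$ and $y_i$ for all $i\in R$ in the system $y=Ax$. The matrix $\mathscr P_RA$ of the new system is a *principal transform* of $A$. We keep the numbering of the indices and allow $R=\varnothing$. A transform of a transform is again a transform. The set

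$$W(A):=\{x*(Ax)\mid x\in\mathbb R^n\}$$

is the same for all principal transforms of $A$. If $R'$ is the symmetric difference of $R$ and $\{i\}$, then

$$(\mathscr P_RA)_{ii}=\det A_{R'R'}/\det A_{RR}.\tag{2.1}$$

We quote four results.

**THEOREM 2.1** [4, 6]. *Let $A$ be sufficient. Then its principal submatrices and principal transforms are sufficient, and its principal minors are nonnegative. If $a_{kk}=0$, then $a_{ik}$ and $a_{ki}$ have opposite signs for every $i$.*

**THEOREM 2.2** ([5]; see also [17, Theorem 4.1 and Remark 4.1]). *A matrix of order at least two is sufficient if and only if all $2\times2$ principal submatrices of its principal transforms are sufficient.*

**THEOREM 2.3** [17, Theorem 4.6]. *The matrix (1.1) is sufficient if and only if all corresponding minors of $B$ and $C$ have the same sign.*

**THEOREM 2.4** [13]. *Let $A$ be an irreducible matrix of order at least four with no split. If $A'$ has the same corresponding principal minors as $A$, then $A'$ or $A'^T$ equals $DAD^{-1}$ for some nonsingular diagonal $D$.*

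We shall also need the principal transforms of (1.1). Let the rows of $B$ and $C$ be indexed by $U$ and their columns by $V=\bar U$. For $R\subset U$ and $S\subset V$,

$$\det A_{R\cup S,R\cup S}=\det B_{RS}\det C_{RS}\tag{2.2}$$

if $|R|=|S|$. Otherwise this principal minor is zero.

Put $p=(y_U,x_V)$, $s=(x_U,y_V)$, and $\mathcal L(B)=\{p\mid p_U=Bp_V\}$. Then $x*y=p*s$, and $y=Ax$ means that $p\in\mathcal L(B)$ and $s\in\mathcal L(C)^\perp$. Suppose that (2.2) is nonzero, and let $T=R\cup(V\setminus S)$. The system belonging to $\mathscr P_{R\cup S}A$ is

$$p_{\bar T}=\hat Bp_T,\qquad s_T=-\hat C^Ts_{\bar T},\tag{2.3}$$

where $\hat B$ and $\hat C$ describe $\mathcal L(B)$ and $\mathcal L(C)$ in the coordinates $T$. By Cramer's rule [17, Theorem 2.1],

$$\hat b_{ij}=\pm\frac{\det B_{R'S'}}{\det B_{RS}},\qquad \hat c_{ij}=\pm\frac{\det C_{R'S'}}{\det C_{RS}},\tag{2.4}$$

with the same sign and the same sets $R',S'$ in both formulas. For $i\in U\setminus R$ and $j\in V\setminus S$, these sets are $R+i$ and $S+j$.

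## 3. BASIC THEORY

**THEOREM 3.1.** *The following are equivalent:*

(i) *$A$ is skew sufficient.*

(ii) *Every nonzero vector in $W(A)$ has a positive and a negative component.*

(iii) *Every principal transform of $A$ is sign skew.*

(iv) *$A$ is sufficient, and all its principal minors of odd order vanish.*

*Proof.* The case $n=1$ is trivial, so let $n\geqslant2$.

(i) ⇒ (ii): This is the column sufficiency of $A$ and $-A$.

(ii) ⇒ (iii): Apply (ii) to a principal transform, first with $x=e_i$ and then with $x=e_i+e_j$.

(iii) ⇒ (i): A sign skew $2\times2$ matrix is sufficient, so $A$ is sufficient by Theorem 2.2. Moreover, $\mathscr P_R(-A)=-\Sigma(\mathscr P_RA)\Sigma$, where $\Sigma$ is diagonal with entries $1$ on $R$ and $-1$ on $\bar R$. Thus the same argument applies to $-A$.

(i) ⇒ (iv): The principal minors of both $A$ and $-A$ are nonnegative.

(iv) ⇒ (iii): By (2.1), all principal transforms have zero diagonal. Now use Theorem 2.1. ∎

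The difference $\det(I+A)-\det(I-A)$ is twice the sum of the principal minors of odd order. Hence a sufficient matrix is skew sufficient exactly when this difference is zero.

For a connected sufficient matrix it is enough to follow one diagonal entry.

**THEOREM 3.2.** *Let $A$ be sufficient and connected, and let $i\in N$. If the $(i,i)$ entry vanishes in every principal transform of $A$, then $A$ is skew sufficient.*

*Proof.* Suppose not. By Theorems 2.1 and 3.1, some transform has a positive diagonal entry. All transforms are connected, because pivoting is reversible and preserves direct sums.

Choose a transform $\hat A$ and a path $i=k_0,\dots,k_\ell=k$ in its graph, with $\hat a_{kk}>0$, so that $\ell$ is as small as possible. Then $\ell\geqslant1$, the path has no chords, and the diagonal entries at $k_0,\dots,k_{\ell-1}$ vanish.

Pivoting on $k$ adds $-\hat a_{uk}\hat a_{kv}/\hat a_{kk}$ to the $(u,v)$ entry for $u,v\ne k$. Among the indices $k_0,\dots,k_{\ell-1}$, this changes only the diagonal entry at $k_{\ell-1}$. By Theorem 2.1 that entry becomes positive, contrary to the choice of $\ell$. ∎

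Consider two matrices indexed by $R+o$ and $S+o$, where $R$ and $S$ are disjoint and $o$ is an additional index, the *marker*:

$$F=\begin{bmatrix}M&a\\b^T&0\end{bmatrix},\qquad G=\begin{bmatrix}0&c^T\\d&P\end{bmatrix}.$$

The marker is listed last in $F$ and first in $G$. The *join* of $F$ and $G$ is

$$A=\begin{bmatrix}M&ac^T\\-db^T&P\end{bmatrix}.\tag{3.1}$$

The system $y=Ax$ is obtained by eliminating $\xi,\eta,\xi',\eta'$ from

$$\begin{bmatrix}y_R\\\eta\end{bmatrix}=F\begin{bmatrix}x_R\\\xi\end{bmatrix},\qquad
\begin{bmatrix}\eta'\\y_S\end{bmatrix}=G\begin{bmatrix}\xi'\\x_S\end{bmatrix},\qquad
\xi=\eta',\quad\xi'=-\eta.\tag{3.2}$$

Since $\xi'\eta'=-\xi\eta$, for every $w\in W(A)$ there is a number $\omega$ such that

$$(w_R,\omega)\in W(F),\qquad(-\omega,w_S)\in W(G).\tag{3.3}$$

**LEMMA 3.1.** *Let $A$ be the join of skew sufficient matrices $F$ and $G$. Then:*

(i) *$A$ is skew sufficient.*

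(ii) *Let $\hat F=\mathscr P_XF$ and $\hat G=\mathscr P_YG$, where $o$ belongs to both or to neither of $X$ and $Y$. Then $\mathscr P_{(X\cup Y)-o}A$ exists. It is the join of $\hat F$ and $\hat G$, possibly with both off-diagonal blocks negated.*

*Proof.* (i): Let $w\in W(A)$ and $w\leqslant0$. One of the two vectors in (3.3) is nonpositive, and hence zero. So $\omega=0$, and the other vector is zero too. The case $w\geqslant0$ is alike. Apply Theorem 3.1.

(ii): Perform the exchanges in the first two equations of (3.2). If the markers are not exchanged, the last two equations keep their form. If both are exchanged, these equations become $\xi=-\eta'$ and $\xi'=\eta$ in the new variables. The marker diagonal entries of $\hat F$ and $\hat G$ vanish by Theorem 3.1. We may therefore eliminate the four marker variables as before. This expresses the new dependent variables in terms of the new independent ones, with the matrix stated. ∎

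**LEMMA 3.2.** *Let $A$ be connected and sign skew, with a split $(R,S)$. Then $A$ is the join of connected sign skew matrices $F$ and $G$, of orders $|R|+1$ and $|S|+1$, such that $A$ is skew sufficient if and only if $F$ and $G$ are.*

*Proof.* Choose $i\in R$ and $j\in S$ with $a_{ij}\ne0$. The rank conditions give

$$A_{RS}=A_{Rj}A_{iS}/a_{ij},\qquad A_{SR}=A_{Si}A_{jR}/a_{ji}.\tag{3.4}$$

Let $F=A_{R+j,R+j}$, with $j$ as marker. Obtain $G$ from $A_{S+i,S+i}$, with $i$ as marker, by dividing row $i$ by $a_{ij}$ and column $i$ by $-a_{ji}$. By (3.4), their join is $A$.

Also by (3.4), every edge between $R$ and $S$ has its end in $R$ adjacent to $j$ and its end in $S$ adjacent to $i$. Hence $F$ and $G$ are connected.

Both sign skewness and condition (ii) of Theorem 3.1 pass to principal submatrices. Both survive division of a row and the corresponding column by nonzero numbers of the same sign, and $a_{ij}$ and $-a_{ji}$ are such numbers. The remaining implication is Lemma 3.1(i). ∎

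## 4. CRITERIA FOR SKEW SUFFICIENT MATRICES

We first treat prime matrices.

**THEOREM 4.1.** *A prime sufficient matrix $A$ has at least one of the following properties:*

(i) *For every $i$, some principal transform of $A$ has a positive $(i,i)$ entry.*

(ii) *$A$ is scaled skew-symmetric.*

(iii) *$A$ is a twin matrix.*

*Moreover, $A$ is skew sufficient if and only if* (ii) *or* (iii) *holds, and this is so exactly when* (i) *fails.*

*Proof.* If $DA$ is skew-symmetric, then $\sum_id_iw_i=0$ for all $w\in W(A)$. The negative of a twin matrix is a twin matrix. So by Theorems 2.3 and 3.1, each of (ii) and (iii) implies skew sufficiency, which excludes (i).

Assume now that (i) fails. Then $A$ is skew sufficient by Theorem 3.2. Being connected and sign skew, it is irreducible. We distinguish three cases.

*Case I: The graph of $A$ is bipartite.* If $n=1$, then $A=0$. Otherwise a principal permutation of $A$ has the form (1.1), and (iii) follows from Theorem 2.3.

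*Case II: The graph is not bipartite and $n=3$.* The graph is a triangle, and

$$0=\det A=a_{12}a_{23}a_{31}+a_{13}a_{21}a_{32}.$$

The positive numbers $d_1=1$, $d_2=-a_{12}/a_{21}$, and $d_3=-d_2a_{23}/a_{32}$ make $DA$ skew-symmetric.

*Case III: The graph is not bipartite and $n\geqslant4$.* By Theorem 3.1(iv), $A$ and $-A$ have the same principal minors. Apply Theorem 2.4.

If $-A=DAD^{-1}$, then $d_i=-d_j$ along every edge, which is impossible on an odd cycle. Hence $-A^T=DAD^{-1}$, that is, $d_ia_{ij}=-d_ja_{ji}$ for all $i,j$. Since $A$ is sign skew, $d_id_j>0$ along every edge. By connectedness all the $d_i$ have one sign, and we may take it to be positive. ∎

**THEOREM 4.2.** *A real square matrix is skew sufficient if and only if it can be obtained from scaled skew-symmetric matrices and twin matrices by direct sums, joins, and principal permutations.*

*Proof. Sufficiency:* We have seen that the starting matrices are skew sufficient. Direct sums and principal permutations preserve condition (ii) of Theorem 3.1. For joins, use Lemma 3.1.

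*Necessity:* Use induction on the order. A disconnected skew sufficient matrix is a direct sum of smaller ones. A connected one with a split is a join of smaller ones, by Lemma 3.2. A prime one is covered by Theorem 4.1. ∎

**COROLLARY 4.1.** *Let $A$ be prime, let its graph contain an odd cycle, and let all its principal minors of odd order vanish. Then $A$ is sufficient if and only if it is scaled skew-symmetric.*

**COROLLARY 4.2.** *For every skew sufficient $A$ there is a real skew-symmetric $K$ such that, for all $T\subset N$, $A_{TT}$ is singular exactly when $K_{TT}$ is.*

*Proof.* Follow the construction in Theorem 4.2. For a scaled skew-symmetric matrix take $K=DA$. For a twin matrix replace $C$ by $B$ and use (2.2). Direct sums are immediate.

For the join (3.1), let $X\subset R$ and $Y\subset S$. Then

$$\det A_{X\cup Y,X\cup Y}=\det F_{XX}\det G_{YY}+\det F_{X+o,X+o}\det G_{Y+o,Y+o}.$$

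This follows from Schur's formula when $F_{XX}$ and $G_{YY}$ are nonsingular, and by continuity otherwise. Both terms are nonnegative. So the vanishing principal minors of $F$ and $G$ determine those of $A$. Finally, a join of skew-symmetric matrices is skew-symmetric. ∎

**EXAMPLE 4.1.** Joins cannot be omitted from Theorem 4.2. Take the twin matrix with $B=\begin{bmatrix}1&1\\1&2\end{bmatrix}$ and $C=\begin{bmatrix}1&1\\1&3\end{bmatrix}$. Join it to the $3\times3$ skew-symmetric matrix with ones above the diagonal. The result is

$$A=\begin{bmatrix}0&0&1&1&1\\0&0&1&2&2\\-1&-1&0&0&0\\-1&-3&0&0&1\\-1&-3&0&-1&0\end{bmatrix}.$$

This matrix is connected and skew sufficient. It is not a twin matrix, since its graph contains the triangle $1,4,5$. It is not scaled skew-symmetric, since $a_{13}a_{32}a_{24}a_{41}=2$ while $a_{31}a_{23}a_{42}a_{14}=3$.

## 5. THE HANDICAP

The *handicap* $\hat\kappa(A)$ of a sufficient matrix is the least $\kappa\geqslant0$ such that

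$$(1+4\kappa)\sum_{w_i>0}w_i\ \geqslant\ \sum_{w_i<0}|w_i|\qquad\text{for all }w\in W(A).$$

The *optimized handicap* $\kappa^*(A)$ is the infimum of $\hat\kappa(DA)$ over positive diagonal matrices $D$ [10].

Let $A$ be skew sufficient. A *basic vector* of $A$ is a nonzero multiple of

$$\hat a_{ij}e_i+\hat a_{ji}e_j,$$

where $\hat A$ is a principal transform with $\hat a_{ij}\ne0$. It has one positive and one negative component. It belongs to $W(A)$, as is seen by applying $\hat A$ to $e_i+\tau e_j$.

A sum of vectors is *conformal* if every nonzero component of every term has the sign of the corresponding component of the sum. We shall use the following observation twice. If $\sum_i\rho_iw_i=0$ with all $\rho_i>0$, then $w$ is a conformal sum of multiples of the vectors

$$e_i/\rho_i-e_j/\rho_j,\qquad w_i>0>w_j.\tag{5.1}$$

Indeed, subtracting the largest admissible multiple of one such vector reduces the support and preserves the equation.

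**THEOREM 5.1.** *If $A$ is skew sufficient, then every $w\in W(A)$ is a conformal sum of basic vectors of $A$.*

*Proof.* Use induction on the order. The blocks of a direct sum can be treated separately, so let $A$ be connected. By Lemma 3.2 and Theorem 4.1, there are three cases.

*Case I: $DA$ is skew-symmetric.* Then $\sum_id_iw_i=0$ throughout $W(A)$. A basic vector with support $\{i,j\}$ is therefore a multiple of (5.1) with $\rho=d$. It remains to find, for any $i\ne j$, a transform with nonzero $(i,j)$ entry.

Let $i,k,l,\dots,j$ be a shortest path of length at least two, where possibly $l=j$. Pivot on $\{i,k\}$. The new $(i,l)$ entry is $-a_{kl}/a_{ki}\ne0$. The entries among $l,\dots,j$ are unchanged, because none of these indices is adjacent to $i$. So the distance from $i$ to $j$ decreases, and we repeat.

*Case II: $A$ is a twin matrix.* Write $w=p*s$ with $p\in\mathcal L(B)$ and $s\in\mathcal L(C)^\perp$. Every vector of a subspace is a conformal sum of vectors of that subspace with minimal nonempty support [15]. We may thus assume that $p$ has minimal support $Z$.

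Fix $j\in Z$. The vectors of $\mathcal L(B)$ supported in $Z$ form a line. Hence we can choose coordinates $T$ for $\mathcal L(B)$ with $T\cap Z=\{j\}$. Since $B$ and $C$ have the same nonzero minors, $T$ also serves for $\mathcal L(C)$, and the transform (2.3) exists.

Let $p'\in\mathcal L(C)$ satisfy $p'_T=p_T$. For $i\notin T$ we have

$$\hat b_{ij}=p_i/p_j,\qquad\hat c_{ij}=p'_i/p'_j.$$

By (2.4), $p'$ and $p$ have the same signs. Any vector of $\mathcal L(C)$ supported in $Z$ vanishes on $T-j$, and so is a multiple of $p'$. Thus $p'$ is independent of the choices of $j$ and $T$, up to a positive factor.

Put $\rho_i=p'_i/p_i>0$ for $i\in Z$. Then

$$\sum_{i\in Z}\rho_iw_i=p'^Ts=0.$$

For $i\in Z-j$, the basic vector $\hat b_{ij}e_i-\hat c_{ij}e_j$ is a multiple of $e_i/\rho_i-e_j/\rho_j$. As $j\in Z$ was arbitrary, all the vectors needed in (5.1) are basic.

*Case III: $A$ is the join of smaller connected skew sufficient matrices $F$ and $G$.* Decompose the two vectors in (3.3) by the induction hypothesis.

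Consider a term that does not involve the marker, coming, say, from $\mathscr P_XF$. Since $G$ is connected, $o$ has a neighbor $j$ in its graph. One of $G$ and $\mathscr P_{\{o,j\}}G$ can be combined with $\mathscr P_XF$ in Lemma 3.1(ii). Hence the term is a basic vector of $A$.

The marker components of the remaining terms add up conformally to $\omega$ on one side and to $-\omega$ on the other. After subdividing terms, we can pair them so that the marker components cancel within each pair. A pair consists of multiples of

$$\hat f_{io}e_i+\hat f_{oi}e_o\qquad\text{and}\qquad\hat g_{oj}e_o+\hat g_{jo}e_j$$

for some transforms $\hat F$ and $\hat G$. Pivoting $\hat F$ on $\{i,o\}$ only divides the first vector by $\hat f_{io}\hat f_{oi}$. So we may assume that Lemma 3.1(ii) applies to $\hat F$ and $\hat G$. The sum of the pair is a multiple of

$$\hat f_{io}\hat g_{oj}\,e_i-\hat g_{jo}\hat f_{oi}\,e_j,$$

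which is basic for $A$ by (3.1). The resulting decomposition of $w$ is conformal. ∎

For $i\ne j$, define the *gain*

$$\gamma_{ij}:=\max\bigl\{|\hat a_{ji}|/|\hat a_{ij}|\ \bigm|\ \hat A\text{ is a principal transform of }A,\ \hat a_{ij}\ne0\bigr\},$$

with $\gamma_{ij}=0$ if the set is empty.

**THEOREM 5.2.** *If $A\ne0$ is skew sufficient, then*

$$1+4\hat\kappa(A)=\max_{i\ne j}\gamma_{ij},\qquad
1+4\kappa^*(A)=\max\,(\gamma_{i_1i_2}\gamma_{i_2i_3}\cdots\gamma_{i_ki_1})^{1/k}.$$

*The second maximum is over all sequences of $k\geqslant2$ distinct indices. The infimum defining $\kappa^*(A)$ is attained.*

*Proof.* We have $W(DA)=DW(A)$, and positive and negative parts are additive over conformal sums. By Theorem 5.1, the defining inequality for $\hat\kappa(DA)$ therefore needs checking only on the images of basic vectors. This gives

$$1+4\hat\kappa(DA)=\max_{i\ne j}\gamma_{ij}d_j/d_i.\tag{5.2}$$

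The right side is at least $1$, since $\gamma_{ij}\gamma_{ji}\geqslant1$ whenever $a_{ij}\ne0$. Taking $D=I$ gives the first formula.

Let $\mu$ be the largest cycle mean in the second formula. Multiplying around a cycle shows that (5.2) is at least $\mu$. Conversely, let $d_i$ be the largest product of the numbers $\gamma_{uv}/\mu$ along a walk starting at $i$, the empty walk having product $1$. This maximum exists, because deleting a cycle from a walk does not decrease its product. Then $d_i\geqslant\gamma_{ij}d_j/\mu$, so (5.2) is at most $\mu$. ∎

**REMARK 5.1.** The first formula is an exact quantitative form of Theorem 2.2 for skew sufficient matrices. The handicap of a general sufficient matrix is not determined by order two in this way. For example, the **P**-matrix with rows $(1,2,2)$, $(0,1,0)$, $(0,0,1)$ has positive handicap, although all $2\times2$ principal submatrices of its transforms are nonnegative definite. The second formula parallels the one for the optimized circuit imbalance in [8].

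We now turn to approximation. Deriving the hardness of a condition number from linear degeneracy is an idea of Khachiyan [11]; see also [8]. Here Theorem 2.3 lets us keep the matrix sufficient.

**THEOREM 5.3.** *Fix $0<\varepsilon<1$. For a rational matrix $A$ of the form (1.1), with encoding length $L$, consider the following possibilities:*

(a) *$A$ is sufficient and $\hat\kappa(A)\leqslant2^{-L^{1-\varepsilon}}$.*

(b) *$A$ is sufficient and $\kappa^*(A)\geqslant2^{L^{1-\varepsilon}}$.*

(c) *$A$ has a negative principal minor.*

*It is NP-hard to distinguish* (b) *from* (a), *and also to distinguish* (c) *from* (a).

*Proof.* It is NP-hard to decide whether an integer matrix with $m$ rows has $m$ linearly dependent columns [11]. If its first $m$ columns are independent, multiply the remaining columns by the adjugate of that block. This reduces the question to whether an integer $m\times k$ matrix $E$ has a singular square submatrix. Instances with a zero entry are trivial, so we assume that $E$ has none.

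Put $n=m+k$ and

$$\Delta=n!\max|e_{ij}|^n,\qquad\alpha=\Delta+1,\qquad Q=n^2\Delta\alpha^n.$$

All minors of $E$ are at most $\Delta$ in absolute value. Let $H$ be the $m\times k$ matrix with entries $\alpha^{i+j}$. Since $H$ has rank one,

$$\det(E+tH)_{RS}=p_{RS}+tq_{RS},$$

where $p_{RS}=\det E_{RS}$ and

$$q_{RS}=v^T(\operatorname{adj}E_{RS})u,\qquad u=(\alpha^i)_{i\in R},\quad v=(\alpha^j)_{j\in S}.$$

In particular, $|q_{RS}|\leqslant Q$.

If $E_{RS}$ has corank one, then $q_{RS}\ne0$. Indeed, its adjugate has rank one. So $q_{RS}$ is a nonzero multiple of $(v^Tf)(g^Tu)$, where $f$ is a nonzero column and $g^T$ a nonzero row of the adjugate. Each factor is the value at $\alpha$ of a nonzero integer polynomial with coefficients bounded by $\Delta$. As $\alpha=\Delta+1$, the leading term exceeds all the others together in absolute value.

Let $h\geqslant16$ be an integer, to be fixed below. Put $\delta=2^{-h}$ and $t=\delta/Q$. Form (1.1) with

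$$B=E+tH,\qquad C=E+\theta tH,$$

taking $\theta=\delta$ for the first assertion and $\theta=-1$ for the second. Write $\rho_{RS}=\det C_{RS}/\det B_{RS}$ whenever the denominator is nonzero.

If $p_{RS}\ne0$, then $|p_{RS}|\geqslant1$. Both minors then have the sign of $p_{RS}$, and

$$\frac{1-\delta}{1+\delta}\leqslant\rho_{RS}\leqslant\frac{1+\delta}{1-\delta}.\tag{5.3}$$

*Case I: $E$ has no singular square submatrix.* For either value of $\theta$, $A$ is a twin matrix. By (2.4), every nonzero gain is a quotient of two numbers $\rho_{RS}$. Theorem 5.2 gives

$$1+4\hat\kappa(A)\leqslant\Bigl(\frac{1+\delta}{1-\delta}\Bigr)^2\leqslant1+8\delta.$$

Thus $\hat\kappa(A)\leqslant2^{1-h}\leqslant2^{-h/4}$.

*Case II: $E$ has a singular square submatrix.* Let $E_{RS}$ be a smallest one. It has corank one, so $q_{RS}\ne0$.

If $\theta=-1$, the principal minor (2.2) equals $-t^2q_{RS}^2$, and (c) holds.

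Let $\theta=\delta$. Corresponding minors of $B$ and $C$ now have the same sign even where the minor of $E$ vanishes. Thus $A$ is a twin matrix, and $\rho_{RS}=\delta$. Choose $i\in R$ and $j\in S$, regarded as indices of $A$. Pivoting on $(R-i)\cup(S-j)$ and using (2.4) and (5.3), we obtain

$$\gamma_{ji}\geqslant\rho_{R-i,S-j}/\rho_{RS}\geqslant1/(2\delta).$$

Since $E$ has no zero entry, $A$ itself and (5.3) give $\gamma_{ij}\geqslant1/2$. By Theorem 5.2, $1+4\kappa^*(A)\geqslant2^{h/2-1}$. Hence $\kappa^*(A)\geqslant2^{h/4}$.

Finally, let $\ell\geqslant2$ be the encoding length of $E$. There is an absolute constant $c$ with $L\leqslant\ell^ch$. Choose $h$ polynomially bounded in $\ell$ so that $h^\varepsilon\geqslant4\ell^c$. Then $A$ is constructed in polynomial time, and $L^{1-\varepsilon}\leqslant h/4$. ∎

**COROLLARY 5.1.** *Fix $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm approximates $\log_2(2+\hat\kappa(A))$ or $\log_2(2+\kappa^*(A))$ within a factor $L^{1-\varepsilon}$, even for rational twin matrices.*

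*Proof.* Apply Theorem 5.3 with $\varepsilon/2$, noting that $\kappa^*\leqslant\hat\kappa$. Both quantities are less than $2$ in case (a), and at least $L^{1-\varepsilon/2}$ in case (b). ∎

The exponent is best possible, since the bound $\hat\kappa(A)\leqslant2^{O(L)}$ of [10] makes a factor $O(L)$ trivial. The second assertion of Theorem 5.3, with $h$ taken large enough, gives the following.

**COROLLARY 5.2.** *Fix $\kappa>0$. Let a class of matrices contain every sufficient matrix of handicap at most $\kappa$, and no matrix with a negative principal minor. Then recognizing its rational members is coNP-hard.*

For comparison, handicap zero means nonnegative definiteness and can be checked in polynomial time.

## 6. PRACTICALITIES

To use Theorem 4.2 as a test, we must be able to find splits. Let $A$ be connected and sign skew, of order at least four, and let $a_{ij}\ne0$. On $N\setminus\{i,j\}$, draw an arc $k\to l$, for $k\ne l$, if either of the equations

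$$a_{kl}a_{ij}=a_{kj}a_{il},\qquad a_{lk}a_{ji}=a_{li}a_{jk}$$

fails. By (3.4), a split with $i\in R$ and $j\in S$ corresponds to a nonempty proper vertex set $R-i$ with no outgoing arc. Such a set exists exactly when this digraph is not strongly connected.

Every split separates the ends of some edge of a fixed spanning tree of the graph of $A$. So $O(n^3)$ operations suffice to find a split or to show that there is none.

**PROCEDURE 6.1** (Test for skew sufficiency).

- **S1:** If $A$ is not sign skew, reject. Otherwise put its connected diagonal blocks on a list.
- **S2:** If the list is empty, accept. Otherwise remove a matrix $M$ from it.
- **S3:** Determine a row scaling from the equations $d_im_{ij}=-d_jm_{ji}$ along a spanning tree. If it makes $M$ skew-symmetric, go to S2.
- **S4:** If $M$ has a split, put the two matrices of Lemma 3.2 on the list and go to S2.
- **S5:** If the graph of $M$ is not bipartite, reject.
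- **S6:** Write $M$ in the form (1.1). If corresponding minors of $B$ and $C$ all have the same sign, go to S2. Otherwise reject.

The procedure is correct by Lemma 3.2 and Theorem 4.1. A split replaces an order $k$ by orders $k_1,k_2\geqslant3$ with $(k_1-2)+(k_2-2)=k-2$. Hence at most $n$ splits occur, and steps S1–S5 take $O(n^4)$ arithmetic operations and comparisons in total. The only exponential work is the comparison of minors in S6, on prime bipartite pieces. By Theorem 5.3, that comparison cannot be done in polynomial time in general unless P = NP.

We close with the LCP itself: given $q$, find $x\geqslant0$ such that $y=Ax+q\geqslant0$ and $x*y=0$. If $DA$ is skew-symmetric, then $x^TDy=x^TDq$, so the problem is a linear program. The other kind of piece can express two-player games.

A *deterministic discounted game* is given by a digraph with an outgoing arc at every vertex, rational arc rewards $r_e$, a rational discount $0<\lambda<1$, and vertex signs $\sigma_v=\pm1$. Its *value* is the unique vector $z$ for which $z_v$ is the maximum (if $\sigma_v=1$) or minimum (if $\sigma_v=-1$) of $r_e+\lambda z_u$ over the arcs $e=(v,u)$. These games are known to reduce to LCPs with **P**-matrices [20].

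**THEOREM 6.1.** *From a deterministic discounted game one can construct, in polynomial time, a solvable LCP with a twin matrix such that every solution yields the value of the game.*

*Proof.* Let there be $k$ vertices. Let $G(\lambda)$ have the row $\sigma_v(e_v-\lambda e_u)^T$ for each arc $e=(v,u)$, and put $g_e=\sigma_vr_e$. Then $z$ is the value exactly when $p=G(\lambda)z-g$ is nonnegative and vanishes on some outgoing arc of every vertex.

With $\mu=1/(k+2)$, consider the system

$$p=G(\lambda)z-g,\qquad G(\mu)^Ts=\sigma,\qquad p,s\geqslant0,\qquad p*s=0.\tag{6.1}$$

Its second equation says that, at every vertex $v$,

$$\sum_{e=(v,u)}s_e=1+\mu\sigma_v\sum_{e=(u,v)}\sigma_us_e.\tag{6.2}$$

If $s\geqslant0$, summing over $v$ gives $\|s\|_1\leqslant k/(1-\mu)$. The right side of (6.2) is then at least $1-\mu\|s\|_1>0$. Thus every vertex has an outgoing arc with $s_e>0$, and hence $p_e=0$. Every solution of (6.1) therefore yields the value.

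Conversely, take the value $z$ and one outgoing arc with $p_e=0$ at each vertex. The corresponding rows of $G(\mu)$ form a strictly diagonally dominant matrix, so (6.2) has a solution supported on these arcs. Taking absolute values in (6.2) gives the same bound on $\|s\|_1$. It follows that $s\geqslant0$, and (6.1) is solvable.

Now let $T$ consist of any one outgoing arc per vertex, and let subscripts on $G$ select rows. Put $B(\lambda)=G_{\bar T}(\lambda)G_T(\lambda)^{-1}$. Eliminating $z$ turns (6.1) into an LCP with $x=(s_{\bar T},p_T)$, $y=(p_{\bar T},s_T)$, and matrix

$$\begin{bmatrix}0&B(\lambda)\\-B(\mu)^T&0\end{bmatrix}.$$

It remains to compare minors. A $k\times k$ submatrix of $G(\lambda)$ is singular exactly when the equations $z_v=\lambda z_u$ for its arcs have a nonzero solution. Raising the numbers $|z_v|$ to a suitable positive power gives a nonzero solution for any other discount in $(0,1)$. So each maximal minor of $G(\lambda)$ vanishes either everywhere or nowhere on $(0,1)$, and by continuity its sign is constant. The minors of $B(\lambda)$ are, up to fixed signs, quotients of these. Hence the displayed matrix is a twin matrix. ∎

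We do not decide whether every LCP with a twin matrix can be solved in polynomial time. Nor do we classify the matrices in case (i) of Theorem 4.1, which include all prime **P**-matrices.
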